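# The Least Regressor Dimension for Partial-State Feedback Multivariable MRAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many regressor signals are needed by a model reference adaptive control (MRAC) law $u=\Theta^{\rm T}(t)\omega$. The regressor $\omega$ is formed from the unfiltered reference and from fixed stable linear filters, of any order, acting on the input and the measurements. The gain $\Theta(t)$ is bounded and may come from any adaptive law. The plants are minimum phase, of order $n$, with $M$ inputs and outputs, a known interactor and known gain signs, and are observable from $n_0$ partial-state measurements. With partial-state feedback, tracking for all such plants requires exactly $(M+n_0)(n-n_0+1)$ regressors. For uniform relative degree $d$, output feedback requires exactly $2M(n-(M-1)d)$, and feedback of both signals requires exactly the smaller of the two numbers. If tracking is required only with probability one for each plant, a random partial-state regressor of dimension $n+M(n-n_0+1)$ suffices. This number is also the least possible when the interactor is $(s+a)I$.

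## 1. Introduction

A direct MRAC scheme multiplies a vector of filtered signals by an adapted gain, and the length of this vector fixes the number of controller parameters. The classical output feedback regressor has $2n$ entries for a single-input plant [2], and $2M\bar\nu$ entries for a multivariable plant with observability index at most $\bar\nu$ [3], [4]. Song and Tao [1] showed that the regressor can instead be built from any observable partial state $y_0\in\mathbb R^{n_0}$, with the tracked output $y$ entering only the adaptive law. Their regressor has $(M+n_0)(n-n_0+1)$ entries.

**Open problems.** This count is concave in $n_0$. It is $(M+1)n$ with one sensor and $M+n$ with $n$ sensors, but reaches about $(M+n+1)^2/4$ in between. The minimal-order design of [1] minimizes $n_0$, and its parameter count is compared with one other design. No lower bound on that count is given. Two problems arise.

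**Problem 1. Least regressor dimension.**
- Is the quadratic cost of an intermediate number of sensors unavoidable, or can other filters or adaptive laws remove it?
- Since $y$ is measured anyway, can a regressor that mixes $y$ and $y_0$ be shorter than both known ones?

**Problem 2. Randomized regressors.**
- How much is saved if the filter is drawn at random before operation?

**Research background.** The structure of [1] has been extended to uncertain reference systems [5]. Parameter convergence under nonminimal parametrizations is studied in [6]. In [7], the least order of a functional observer is found for a known plant. In [8], the $n(M+n_0)$ standard filtered signals of a given plant are shown to span only $n(M+1)$ dimensions, and a basis is selected from that plant's data. The corresponding discrete-time rank count is classical [9]. These results concern one plant at a time, whereas an MRAC regressor is chosen before the plant is known. The closest lower bound known to us is in [10]: an online predictor with bounded coefficients needs at least $k$ fixed filters for systems of instability complexity $k$. It concerns prediction, and its upper bound matches up to logarithmic factors. We know of no earlier proof that any of the MRAC regressors above has least dimension.

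The contributions of this paper are:
- a proof that tracking by any bounded gain implies constant plant-model matching (Theorem 3.1);
- the least dimension for partial-state feedback, for every interactor (Theorem 4.1);
- the least dimensions for output feedback and mixed feedback, for uniform relative degree (Theorem 5.1); and
- a random design that saves $(n_0-1)(n-n_0)$ regressors, with its optimality for the interactor $(s+a)I$ (Theorems 6.1 and 6.2).

Section 2 formulates the problems, and Section 3 relates tracking to matching. Sections 4 and 5 treat Problem 1, and Section 6 treats Problem 2. Section 7 compares the resulting complexities.

## 2. Motivations and Problem Statement

### 2.1 Review of the Standard Regressors

**Plant description.** Consider
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad y_0=C_0x,\tag{1}$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^M$ and $y_0\in\mathbb R^{n_0}$. Let $G=C(sI-A)^{-1}B$ and $G_0=C_0(sI-A)^{-1}B$.

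**Control goal and plant assumptions.** All signals must be bounded and $e=y-y_m$ must tend to zero, where $y_m=W_m(s)[r]$, $W_m=\xi_m^{-1}$ and $r$ is bounded. The assumptions are those of [1].

- **(A1)** The polynomial $\Delta(s)=\det(sI-A)\det G(s)$ is nonzero and Hurwitz. Equivalently, $G$ has full rank and stable zeros, and $(A,B,C)$ is stabilizable and detectable.
- **(A2)** $K_p=\lim_{s\to\infty}\xi_mG$ is finite and nonsingular for a known lower triangular polynomial matrix $\xi_m$ with monic Hurwitz diagonal entries.
- **(A3)** $(A,C_0)$ is observable and $\operatorname{rank}C_0=n_0$.
- **(A4)** The leading principal minors of $K_p$ are nonzero, with known signs.

Fix $n,M,n_0,\xi_m$ and the signs. Let $\mathcal P$ be the resulting class of plants, assumed nonempty. Then $W_m=G(\xi_mG)^{-1}$ is strictly proper, and $m=n-\deg\det\xi_m=\deg\Delta\ge0$. Put
$$\ell=n-n_0+1,\qquad \psi(k)=k(M+n+1-k),$$
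so that $\psi(\ell)=(M+n_0)(n-n_0+1)$. The class has *uniform relative degree* $d$ if $\xi_m$ is diagonal with all diagonal entries of degree $d$. In that case put
$$\nu=m+d=n-(M-1)d.$$

**Controller structure.** We consider all controllers
$$u=\Theta^{\rm T}(t)\omega,\qquad \omega=F_u(s)[u]+F_y(s)[y]+F_0(s)[y_0]+F_rr\in\mathbb R^N.\tag{2}$$
The filters are real, rational and proper, and are realized with a Hurwitz state matrix $A_F$ of any order. The filter $F_u$ is strictly proper and $F_r$ is constant. The regressor *matches* a plant if a constant $\Theta^*$ satisfies
$$\Theta^{*\rm T}(F_u+F_yG+F_0G_0)=I-K_p^{-1}\xi_mG,\qquad \Theta^{*\rm T}F_r=K_p^{-1}.\tag{3}$$

For a signal $\sigma=C_\sigma x$ and a monic Hurwitz polynomial $\Lambda$ of degree $k-1$, the *standard regressor of length $k$* consists of
$$\frac{s^i}{\Lambda}[u]\ \ (0\le i\le k-2),\qquad \frac{s^i}{\Lambda}[\sigma]\ \ (0\le i\le k-1),\qquad r.$$
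The following upper bounds are known [1], [4].

**Lemma 2.1.** *The standard regressor with $\sigma=y_0$ and $k=\ell$ has dimension $\psi(\ell)$ and matches every plant in $\mathcal P$. For uniform relative degree, the one with $\sigma=y$ and $k=\nu$ has dimension $2M\nu$ and does the same.*

**Proof:** Modulo polynomial matrices of degree less than $i$,
$$s^i(sI-A)^{-1}B\equiv A^i(sI-A)^{-1}B.\tag{4}$$
Hence the strictly proper matrix $I-K_p^{-1}\xi_mG$ equals $K(sI-A)^{-1}B$ for a constant $K$. If $(A,C_\sigma)$ is observable with index at most $k$, write $\Lambda(A)=\sum_{i<k}T_iC_\sigma A^i$. By (4),
$$\Big(\Lambda(s)I-\sum_{i<k}s^iT_iC_\sigma\Big)(sI-A)^{-1}B$$
is polynomial of degree at most $k-2$. Multiplication by $K/\Lambda$ gives (3).

The index of $(A,C_0)$ is at most $\ell$. For $\sigma=y$, use a minimal realization of $G$. The $Md$ rows of $C,\dots,CA^{d-1}$ are independent, so the index is at most $d+n-Md=\nu$. ∇

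### 2.2 The Least-Dimension Problems

Call a regressor *adequate* for a plant if, for each $2\pi$-periodic trigonometric polynomial $r$, some bounded measurable $\Theta(\cdot)$ and some initial condition give bounded signals and $e\to0$. This is a weak requirement, since $\Theta(\cdot)$ may depend on the true plant and may vary arbitrarily fast. Call the regressor *universal* if it is adequate for every plant in $\mathcal P$.

**Problem 1.** Find the least dimension of a universal regressor with $F_y=0$, with $F_0=0$, and without restriction. These numbers are denoted by $N^\star_{\rm ps}$, $N^\star_{\rm out}$ and $N^\star_{\rm mix}$.

**Problem 2.** Find the least dimension of a random regressor with $F_y=0$ that is adequate with probability one for each plant in $\mathcal P$.

## 3. Matching and Tracking with a General Regressor

### 3.1 Adaptive Parameter Update Law

We use the LDS design of [1], [4], [11]. Under (A4), $K_p=L_sD_sS$, where $L_s$ is unit lower triangular, $D_s$ is a known diagonal sign matrix, and $S=S^{\rm T}>0$. Let $h=1/f$, with $f$ Hurwitz of degree equal to the largest degree in $\xi_m$. Define
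$$\bar e=\xi_mh[e],\quad \zeta=h[\omega],\quad \chi=\Theta^{\rm T}\zeta-h[u],\quad \epsilon=(I+\Theta_0)\bar e+\Psi\chi,$$
where $\Theta_0$ is strictly lower triangular. With $\mu^2=1+|\zeta|^2+|\chi|^2+|\bar e|^2$, the update law is
$$\dot\Theta^{\rm T}=-\frac{D_s\epsilon\zeta^{\rm T}}{\mu^2},\qquad \dot\Psi=-\frac{\epsilon\chi^{\rm T}}{\mu^2},\qquad \dot\Theta_0=-\frac{(\epsilon\bar e^{\rm T})_{<}}{\mu^2}.\tag{5}$$
Here $(\cdot)_<$ is the strictly lower triangular part. The reference model and all filters have Hurwitz realizations.

### 3.2 Equivalence of Matching and Tracking

**Theorem 3.1.** *For a plant in $\mathcal P$ and a regressor (2), the following are equivalent:*

*(i) the regressor is adequate;*

*(ii) it matches the plant;*

*(iii) the law (5) gives bounded signals and $e\to0$ for all initial conditions and all bounded piecewise continuous $r$.*

The implication (ii)⇒(iii) is standard for the usual regressors. The proof given here uses Morse's idea of tunability [12].

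**Proof:** A bounded solution of $a(d/dt)v=0$ on $(-\infty,0]$ or on $\mathbb R$, with $a$ Hurwitz, is zero. Thus a Hurwitz system has at most one bounded solution there for each input. Moreover, a bounded plant trajectory with $y=0$ there is zero, because the adjugate of the Rosenbrock matrix gives $\Delta(d/dt)(x,u)=0$ in distributions.

*(i)⇒(ii).* Define
$$U=G^{-1}W_m,\quad X=(sI-A)^{-1}BU,\quad \Omega=F_uU+F_yW_m+F_0C_0X+F_r.$$
These matrices are proper, and stable by (A1). Since $U(\infty)=K_p^{-1}$ and $\Omega(\infty)=F_r$, condition (3) is equivalent to
$$U=\Theta^{*\rm T}\Omega.\tag{6}$$

For a trigonometric polynomial $r$, let $x^*,u^*,y^*,\omega^*$ be the periodic responses of $X,U,W_m,\Omega$. Take a bounded tracking solution, with $|u|\le c|\omega|$, and translate it by multiples of $2\pi$. Along a subsequence, the states and $\omega$ converge locally uniformly on $\mathbb R$, and $u$ converges weak-*.

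The limit is a bounded solution with $y=y^*$ and $|u|\le c|\omega|$ almost everywhere. By the opening remarks it is the periodic solution. Continuity then shows that $\omega^*(0)=0$ implies $u^*(0)=0$.

Both vectors depend linearly on $r$. Hence one constant matrix satisfies $u^*(0)=\Theta^{*\rm T}\omega^*(0)$ for all such $r$. This gives (6) at all imaginary integers, and therefore identically.

*(ii)⇒(iii).* Put $\tilde\Theta=\Theta-\Theta^*$. By (3), the loop closed with $\Theta^*$ has the Hurwitz characteristic polynomial $\det(sI-A_F)\,\Delta\det\xi_m/\det K_p$. Also $e=W_mK_p[\tilde\Theta^{\rm T}\omega]$, up to an exponentially decaying term. With $\tilde\Theta_0=\Theta_0+I-L_s^{-1}$ and $\tilde\Psi=\Psi-D_sS$, it follows that
$$\epsilon=\tilde\Theta_0\bar e+D_sS\tilde\Theta^{\rm T}\zeta+\tilde\Psi\chi+\delta,$$
where $\delta$ depends only on initial conditions and decays exponentially. The function
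$$V=\|\tilde\Theta_0\|_F^2+\|\tilde\Psi\|_F^2+\operatorname{tr}(\tilde\Theta S\tilde\Theta^{\rm T})$$
satisfies $\dot V=-2\epsilon^{\rm T}(\epsilon-\delta)/\mu^2\le-|\epsilon|^2/\mu^2+|\delta|^2$. So the parameters are bounded, and their derivatives and $\epsilon/\mu$ are in $L^2$.

Let $\mathbf x$ collect the states of the plant, the reference model and all filters. Then $|\dot{\mathbf x}|+|u|+\mu\le c(1+|\mathbf x|)$, so solutions are global. For any $t_k\to\infty$, translate time by $t_k$ and divide all signals other than the parameters by $c_k=1+\max_{t\le t_k}|\mathbf x(t)|$.

A subsequence converges as above to a bounded solution on $(-\infty,0]$, now with weak-* convergence of $r$, $u$ and $\omega$. The $L^2$ properties give constant parameters and $\epsilon=0$ in the limit. Then $f(d/dt)\chi=0$, so $\chi=0$ and $\bar e=0$. Hence $\xi_m(d/dt)e=0$, and $e=0$.

If $\mathbf x$ were unbounded, choose $t_k$ with $|\mathbf x(t_k)|=c_k-1\to\infty$. The limit has $|\mathbf x(0)|=1$ and $r=0$. But then $y=y_m=0$, so all its states vanish, a contradiction. Thus $c_k$ is bounded, and every sequence $t_k\to\infty$ has a subsequence with $e(t_k)\to0$.

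Finally, (iii)⇒(i) is immediate. ∇

## 4. Least Dimension for Partial-State Feedback

The lower bounds rest on interpolation. A short regressor annihilates some combination of exponential signals, and we construct a plant for which this contradicts (6).

### 4.1 Plants with Prescribed Trajectories

A *model realization* is a controllable realization $(A_c,B_c,C)$ of $W_m$ of order $n$, with $A_c$ Hurwitz. One is obtained from a minimal realization by appending
$$\dot\eta_i=\gamma_i\eta_i+b^{\rm T}r,\qquad i=1,\dots,m,\tag{7}$$
where $b\ne0$ and the $\gamma_i<0$ are distinct and are not poles of $W_m$.

The spaces $E_s=\ker[sI-A_c,\,-B_c]\subset\mathbb C^{n+M}$ have dimension $M$ and vary continuously with $s$. Every $(x,r)\in E_s$ satisfies $r=\xi_m(s)Cx$.

Each $\mathbf K=[K_1,K_2]$ with $K_2$ nonsingular defines a plant
$$A=A_c-B_cK_2^{-1}K_1,\qquad B=B_cK_2^{-1}.\tag{8}$$
For this plant,
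$$X=(sI-A_c)^{-1}B_c,\quad U=K_1X+K_2,\quad K_p=K_2^{-1},\quad \Delta=\frac{\det(sI-A_c)}{\det K_2\det\xi_m}.$$
Thus (A1) and (A2) hold, and (A4) holds for $K_2$ in a nonempty open set $\mathcal D$. If the regressor matches this plant, then (6) and continuity give
$$\mathbf K(x,r)=\Theta^{*\rm T}\big[F_u(s)\mathbf K(x,r)+F_y(s)Cx+F_0(s)C_0x+F_rr\big]\tag{9}$$
for all $(x,r)\in E_s$, whenever $s$ is not a filter pole.

The next lemma supplies (A3). It is a constrained version of the familiar genericity of observability under feedback [13].

**Lemma 4.1.** *Let $C_0\ne0$, let $\mathcal T\subset\mathbb R^{n+M}$ be a subspace, and let $\tau:\mathcal T\to\mathbb R^M$ be linear. Suppose that $\mathcal T_{\mathbb C}\cap E_s=0$ for all but finitely many $s$. Suppose also that no nonzero $(x,r)$ in any $\mathcal T_{\mathbb C}\cap E_s$ has both $\tau(x,r)=0$ and $C_0x=0$. Then, outside a proper algebraic subset of the extensions $\mathbf K$ of $\tau$, the pair $(A,C_0)$ is observable whenever $K_2$ is nonsingular.*

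**Proof:** By the Hautus test, observability means that $\mathbf K$ is injective on every $E_s^0=\{(x,r)\in E_s:C_0x=0\}$. Work in the affine space of complex extensions. For each $s$, the map $\tau$ is injective on $\mathcal T_{\mathbb C}\cap E^0_s$ and $\dim E_s^0\le M$. So the extensions that fail at $s$ form a proper algebraic subset.

Controllability gives $C_0X\ne0$. Hence, outside a finite set of $s$, we have $\dim E_s^0\le M-1$ and $\mathcal T_{\mathbb C}\cap E_s=0$. For such $s$ the restriction of $\mathbf K$ to $E_s^0$ is unconstrained, so failure has codimension at least two. The union of these failure sets over the single parameter $s$ is constructible, of codimension at least one. The real extensions are Zariski dense, which completes the proof. ∇

Fix distinct real numbers $\lambda_1,\dots,\lambda_k$ that are not filter poles. A *null test* consists of columns $(w_j,y_j,z_j)\in\mathbb R^M\times\mathbb R^M\times\mathbb R^{n_0}$ and a vector $\rho\in\mathbb R^M$ such that
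$$\sum_{j=1}^k\big[F_u(\lambda_j)w_j+F_y(\lambda_j)y_j+F_0(\lambda_j)z_j\big]+F_r\rho=0.\tag{10}$$
For a null test put
$$\alpha=\sum_jw_j,\qquad \beta=\sum_j\xi_m(\lambda_j)y_j-\rho,\qquad Z=[z_1,\dots,z_k].$$

**Lemma 4.2.** *Let the regressor be universal, and let a null test satisfy:*

*(a) $(w_j,z_j)\neq0$ for every $j$;*

*(b) $\operatorname{rank}Z\ge k-\ell+1$;*

*(c) for some model realization there are $(x_j,r_j)\in E_{\lambda_j}$ with $Cx_j=y_j$ and with real, linearly independent $x_j$.*

*Then $\alpha=\beta=0$.*

**Proof:** Set $C_0x_j=z_j$. By (b), $\operatorname{rank}Z+n-k\ge n_0$, so $C_0$ extends to a matrix of rank $n_0$. Let $\mathcal T$ be spanned by the $(x_j,r_j)$, and put $\tau(x_j,r_j)=w_j$.

If $\sum c_j(x_j,r_j)\in E_s$, then $\sum c_j(s-\lambda_j)x_j=0$. Thus $\mathcal T_{\mathbb C}\cap E_s$ is zero unless $s=\lambda_j$, in which case it is the line through $(x_j,r_j)$. By (a), Lemma 4.1 applies.

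Since the $x_j$ are independent, every $K_2$ occurs in an extension of $\tau$. So for a dense set of $K_2\in\mathcal D$, some extension gives a plant in $\mathcal P$. The regressor matches that plant by Theorem 3.1. Summing (9) over $j$ and using (10) gives $\alpha=\Theta^{*\rm T}F_r\beta=K_2\beta$. This can hold on a dense subset of an open set only if $\alpha=\beta=0$. ∇

### 4.2 The Exact Bound

**Theorem 4.1.** *For every interactor, $N^\star_{\rm ps}=(M+n_0)(n-n_0+1)$.*

**Proof:** Lemma 2.1 and Theorem 3.1 give the upper bound. For the lower bound, take a universal regressor with $F_y=0$ and any model realization.

By controllability, the range of $(\lambda I-A_c)^{-1}B_c$ lies in a given proper subspace for only finitely many $\lambda$. We can therefore choose, successively, distinct real $\lambda_1,\dots,\lambda_\ell$ that are not filter poles, and real $(x_j,r_j)\in E_{\lambda_j}$ with $r_j\ne0$ and independent $x_j$.

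We claim that the map
$$(w_1,\dots,w_{\ell-1},z_1,\dots,z_\ell,\rho)\mapsto\sum_{j<\ell}F_u(\lambda_j)w_j+\sum_{j\le\ell}F_0(\lambda_j)z_j+F_r\rho$$
is injective. Take a nonzero kernel element, put $w_\ell=0$, and discard the indices with $(w_j,z_j)=0$. Since $F_r$ is injective by (3), some number $k\ge1$ of indices remains.

Condition (b) of Lemma 4.2 is automatic if $k<\ell$. If $k=\ell$, it holds because $z_\ell\ne0$. As $F_y=0$, we may set $y_j=t_jCx_j$ with any nonzero $t_j$. The lemma then gives $\sum t_jr_j=\rho$ for all such $t_j$, which is impossible. Therefore
$$N\ge M(\ell-1)+n_0\ell+M=\psi(\ell).\qquad\nabla$$

Thus, for any shorter partial-state regressor, there are a plant in $\mathcal P$ and a periodic reference for which no bounded gain achieves the control goal.

## 5. Least Dimension for Output and Mixed Feedback

When $F_y\ne0$, the vectors $y_j$ are constrained by (10), and the preceding argument fails. We instead examine how the space of null tests grows with $k$. In this section the relative degree is uniform, and in Lemmas 5.1 and 5.2 the regressor is universal.

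### 5.1 Tests at Generic Points

Choose negative numbers $\lambda_j\to-\infty$ that are algebraically independent over the field generated by the coefficients of (2) and $\xi_m$. Let $\mathcal K_k$ be the space of null tests at $\lambda_1,\dots,\lambda_k$. Padding with a zero column gives $\mathcal K_{k-1}\subset\mathcal K_k$.

Let $\mathcal C_k\subset\mathbb R^{2M+n_0}$ be the space of last columns of elements of $\mathcal K_k$, and let $\pi_y,\pi_z$ be the coordinate projections. For a test, let $Y$ be the matrix with columns $\operatorname{col}(y_j,\lambda_jy_j,\dots,\lambda_j^{d-1}y_j)$. Denote the largest ranks of $Y$ and $Z$ on $\mathcal K_k$ by $\varrho^y_k$ and $\varrho^z_k$. Both are nondecreasing in $k$ and are zero for $k=0$. We use the conditions
$$({\rm Y}_k):\ \varrho^y_k\ge k-m,\qquad\qquad({\rm Z}_k):\ \varrho^z_k\ge k-\ell+1.$$

All these dimensions and ranks are unchanged if the points are permuted or replaced by other distinct members of the sequence, because such a substitution is a field isomorphism. The same holds for the vanishing of $\alpha$ or $\beta$. We refer to this as *symmetry*.

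Call $\mathcal K_k$ *$y$-null* if all $y_j$ vanish on it. Otherwise, by symmetry, a generic element has every $y_j\neq0$. The term *$(w,z)$-null* is defined in the same way and has the same alternative.

**Lemma 5.1.**

*(i) $N\ge M+\sum_{i\le k}\operatorname{codim}\mathcal C_i$ for every $k$. The dimensions of $\pi_y\mathcal C_i$ and $\pi_z\mathcal C_i$ are nondecreasing in $i$.*

*(ii) If $\varrho_k^z=\varrho^z_{k-1}$, then $\dim\pi_z\mathcal C_k\le\varrho^z_k$. If $\varrho_k^y=\varrho^y_{k-1}$, then $d\dim\pi_y\mathcal C_k\le\varrho^y_k$.*

*(iii) If $k\le\nu$ and $\mathcal K_k$ is not $y$-null, then $({\rm Y}_k)$ holds.*

*(iv) If $\mathcal K_k$ is neither $y$-null nor $(w,z)$-null, and $({\rm Y}_k)$ and $({\rm Z}_k)$ hold, then $\pi_z$ is injective on $\mathcal C_i$ for all $i\le k$. In particular, $N>2Mk$.*

**Proof:** (i) Since $\mathcal K_0=\ker F_r=0$, we have $\dim\mathcal K_k=\sum_{i\le k}\dim\mathcal C_i$. The stated sum is therefore the rank of the map in (10). By symmetry, the projected dimensions can be computed on the first column, where monotonicity follows from $\mathcal K_{i-1}\subset\mathcal K_i$.

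(ii) Take $T\in\mathcal K_{k-1}$ whose matrix $Z$ has largest rank, and any $T'\in\mathcal K_k$. Divide the last column of the $Z$-matrix of $T+tT'$ by $t$ and let $t\to0$. The limit is $[Z,z_k']$, so the rank assumption forces $z'_k\in\operatorname{range}Z$.

The same argument shows that the range of a maximal-rank $Y$ contains $\operatorname{col}(1,\lambda_k,\dots,\lambda_k^{d-1})\otimes\pi_y\mathcal C_k$. Repeat it with $d$ different choices of the last point. The resulting $d$ subspaces have equal dimension and are independent by the Vandermonde determinant.

(iii) Take a test with all $y_j\ne0$, and a linear functional that vanishes on none of them. Applying it to each block of $Y$ gives a column-scaled Vandermonde matrix. Hence $\operatorname{rank}Y\ge\min(k,d)\ge k-m$.

(iv) A generic element of $\mathcal K_k$ satisfies (a) and (b) of Lemma 4.2, has $\operatorname{rank}Y\ge k-m$, and has all $r_j=\xi_m(\lambda_j)y_j\ne0$. Realize $W_m$ with state $(y,\dot y,\dots,y^{(d-1)})$ and append (7), choosing $b$ with all $b^{\rm T}r_j\ne0$.

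The matrix $[x_1,\dots,x_k]$ then consists of $Y$ and the $m$ rows $\big(b^{\rm T}r_j/(\lambda_j-\gamma_i)\big)_j$. Such rows span $\mathbb R^k$ as $\gamma_i$ ranges over any infinite set. We can therefore choose the $\gamma_i$ successively so that the rank reaches $k$. Lemma 4.2 now gives $\alpha=\beta=0$ on a dense subset of $\mathcal K_k$, hence on every $\mathcal K_i$ with $i\le k$.

Suppose $\mathcal C_i$ contains $(w,y,0)\ne0$. By symmetry, this remains true when $\lambda_i$ is replaced by $\lambda_l$ with $l\to\infty$. Normalize so that $|(w,\xi_m(\lambda_l)y)|=1$. Then $F_u(\lambda_l)w+F_y(\lambda_l)y\to0$. This vector lies in the range of the fixed map that defines $\mathcal K_{i-1}$, so the other components of the test can be chosen to tend to zero. Hence $|(\alpha,\beta)|\to1$, a contradiction. The last assertion follows from (i). ∇

### 5.2 Tests at Infinity

The $y$-null case needs the zeros of the plant and its behavior at high frequency. We also use Flanders' theorem [14]: *a linear space of real $p\times k$ matrices, all of rank at most $\varrho$, has dimension at most $\varrho\max(p,k)$.*

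**Lemma 5.2.** *Let $\mathcal K_\nu$ be $y$-null. Assume that $F_0=0$, or that $N<\psi(k)$ for all $k$ with $\ell\le k\le\nu$. Then $N\ge2M\nu$.*

**Proof:** Expand $F_u=\sum_{l\ge1}F_{u,l}s^{-l}$ and $F_0=\sum_{l\ge0}F_{0,l}s^{-l}$. The first $i$ coefficients of either series are limits of divided differences, in the variable $1/s$, of $sF_u$ or $F_0$ at $i$ distant points of the sequence. By semicontinuity of rank and symmetry, replacing these coefficients in a block row by values at $i$ new points does not lower its rank.

Since $\mathcal K_\nu$ is $y$-null, the $M\nu$ columns of $F_y(\lambda_1),\dots,F_y(\lambda_\nu)$ are independent modulo all other columns in (10). It therefore suffices to show that the equation
$$\sum_{j=1}^mF_u(\lambda_j)w_j+\sum_{l=1}^{d-1}F_{u,l}u_l+F_r\rho=0,\tag{11}$$
which has $M\nu$ unknowns, has only the zero solution.

Take a nonzero solution. Let $J=\{j:w_j\ne0\}$, and let $i$ be the largest index with $u_i\neq0$, or $i=0$ if there is none. Put $k=|J|+i$, so that $1\le k<\nu$.

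*Step 1: partial-state data.* Consider the $n_0\times k$ matrices with columns $z_j$ $(j\in J)$ and $z'_l$ $(0\le l<i)$ that satisfy
$$\sum_{j\in J}F_0(\lambda_j)z_j+\sum_{l<i}F_{0,l}z_l'=0.\tag{12}$$
We claim that one of them has rank at least $k-\ell+1$. This is clear if $F_0=0$ or $k<\ell$.

Otherwise, the first two paragraphs show that their space has codimension at most $N-M\nu$. If all ranks were at most $k-\ell$, Flanders' theorem would give codimension at least $n_0\ell$ when $n_0\ge k$, and at least $k(n+1-k)$ when $n_0<k$. Then $N\ge\psi(\ell)$ or $N\ge\psi(k)$, contrary to assumption. Fix a matrix with the claimed rank.

Use the realization in the proof of Lemma 5.1(iv), now with $\gamma_j=\lambda_j$ and any $b\ne0$. Let $x_j$ be the unit vector of the coordinate $\eta_j$. Then $(x_j,0)\in E_{\lambda_j}$ and $Cx_j=0$.

*Step 2: the case $i\ge1$.* Choose $K_2^0\in\mathcal D$, and put
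$$b_0=(K_2^0)^{-1}u_i,\qquad v_l=A_c^{\,i-1-l}B_cb_0\quad(0\le l<i).$$
The first nonzero block of $v_l$ is $b_0$, in the position of $y^{(d-i+l)}$. Hence $Cv_l=0$, and the vectors $x_j,v_l$ are independent. Set $C_0x_j=z_j$ and $C_0v_l=z'_l$, and extend $C_0$ to rank $n_0$. Prescribe
$$\tau(x_j,0)=w_j\ \ (j\in J),\qquad \tau(v_l,0)=u_l\ \ (1\le l<i),\qquad \tau(0,b_0)=u_i.$$

On the span $\mathcal T$ of these vectors, $Cx=0$. An element of $\mathcal T_{\mathbb C}\cap E_s$ thus has $r=0$ and only $\eta$-components. If it is nonzero, it is a multiple of some $(x_j,0)$ and $s=\lambda_j$. So Lemma 4.1 applies. The extensions with $K_2\in\mathcal D$ form a nonempty open set, and a dense subset of them gives plants in $\mathcal P$.

For such a plant,
$$Xs^ib_0=\sum_{l<i}v_ls^l+O(s^{-1}),\quad Us^ib_0=\sum_{l=1}^iu_ls^l+K_1v_0+O(s^{-1}),\quad W_ms^ib_0=O(s^{-1}).$$
Multiply (6) by $s^ib_0$ and compare constant terms:
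$$K_1v_0=\Theta^{*\rm T}\Big[\sum_{l=1}^iF_{u,l}u_l+\sum_{l<i}F_{0,l}z'_l\Big].$$
Add (9) for the vectors $(x_j,0)$, and use (11) and (12). The result is $\mathbf K(v_0,\rho)=-\sum_jw_j$. But $(v_0,\rho)\notin\mathcal T$, so this holds only on a proper affine subset of the extensions. This contradiction excludes $i\ge1$.

*Step 3: the case $i=0$.* Every solution of (11) now has all $u_l=0$. By Step 1 and Lemma 4.2, every solution also has $\sum w_j=0$. If a nonzero solution exists, symmetry gives one with $|w_m|=1$, also after $\lambda_m$ is replaced by $\lambda_l$ with $l\to\infty$. As in Lemma 5.1(iv), the other components can be chosen to tend to zero. This contradicts $\sum w_j=0$. ∇

### 5.3 The Exact Bounds

**Theorem 5.1.** *For uniform relative degree $d$,*
$$N^\star_{\rm out}=2M\big(n-(M-1)d\big),\qquad N^\star_{\rm mix}=\min\{N^\star_{\rm out},\,N^\star_{\rm ps}\}.$$
*In particular, $N^\star_{\rm out}=2n$ for single-input plants of every relative degree.*

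**Proof:** Lemma 2.1 and Theorem 3.1 give the upper bounds.

Let a universal regressor have $F_0=0$. If $\mathcal K_\nu$ is $y$-null, Lemma 5.2 gives $N\ge2M\nu$. Otherwise Lemma 5.1(iii) and (iv) apply at $k=\nu$, because $Z$ is unconstrained, and give $N>2M\nu$.

Now suppose that an unrestricted universal regressor has $N<\min\{2M\nu,\psi(\ell)\}$. The function $\psi$ is concave, and $\psi(\nu)\ge2M\nu$ because $n+1-\nu\ge M$. Hence
$$N<\psi(k)\qquad\text{whenever }\ell\le k\le\nu.\tag{13}$$
By Lemma 5.2, $\mathcal K_\nu$ is not $y$-null. Thus $({\rm Y}_\nu)$ holds.

*Step 1: $({\rm Z}_k)$ holds for all $k\le\nu$.* Otherwise let $k$ be the first failure, and put $q=n+1-k$. Then $\varrho^z_k=\varrho^z_{k-1}=k-\ell$, so $k\ge\ell$. Lemma 5.1(i) and (ii) give
$$\dim\pi_z\mathcal C_i\le k-\ell=n_0-q\qquad(i\le k).$$
Either $\mathcal K_{k-1}$ is $y$-null, or it is $(w,z)$-null, or Lemma 5.1(iii) and (iv) apply to it. In each case $\operatorname{codim}\mathcal C_i\ge M+q$ for $i<k$. Therefore
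$$N\ge M+(k-1)(M+q)+q=\psi(k),$$
contrary to (13).

*Step 2: the first failure after $\nu$.* Both rank conditions hold at $\nu$, and $({\rm Y}_{n+1})$ fails. Let $k>\nu$ be the first index after $\nu$ at which one of them fails. Since $N<2M\nu$, Lemma 5.1(iv) shows that $\mathcal K_{k-1}$ is $(w,z)$-null. Then $({\rm Z}_{k-1})$ gives $k\le\ell$.

If $({\rm Z}_k)$ fails, then $k=\ell$ and $\varrho_k^z=0$. Lemma 5.1(i) gives $N\ge M+(\ell-1)(M+n_0)+n_0=\psi(\ell)$, a contradiction.

If $({\rm Y}_k)$ fails, then $\varrho^y_k=\varrho^y_{k-1}=k-1-m$. Now put $q=\dim\pi_y\mathcal C_k$, so that $1\le q\le M$. Lemma 5.1(ii) gives $k-1\ge m+qd$, and Lemma 5.1(i) gives
$$N\ge(m+qd)(2M+n_0-q).$$
The right side is concave in $q$. It is at least $2M\nu$ at $q=1$, and equals $n(M+n_0)\ge\psi(\ell)$ at $q=M$. This is again a contradiction. ∇

## 6. Toward Lower Dimension by Randomization

The plants constructed in Section 4 depend on the regressor. A random regressor can avoid any plant fixed in advance. Put
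$$N_{\rm rnd}=n+M\ell=N^\star_{\rm ps}-(n_0-1)(n-n_0).$$

### 6.1 A Compressed Regressor

Let $\bar\omega$ be the standard partial-state regressor of length $\ell$. Let $H\in\mathbb R^{N\times\psi(\ell)}$ have independent centered Gaussian entries of variance $1/N$. The next result combines a rank count of the type in [8], [9] with standard Gaussian sketching [15].

**Theorem 6.1.** *Let $N\ge N_{\rm rnd}$ and fix a plant in $\mathcal P$. With probability one, the regressor $\omega=H\bar\omega$ and the law (5) give bounded signals and $e\to0$ for all initial conditions and all bounded piecewise continuous references. If $N\ge N_{\rm rnd}+2$ and $\Theta^*$ is a matching gain for $\bar\omega$, then $\omega$ has a matching gain $\Theta_H$ with*
$$\mathbb E\|\Theta_H\|_F^2\le\frac{N}{N-N_{\rm rnd}-1}\,\|\Theta^*\|_F^2.$$

**Proof:** Let $T=[F_u+F_0G_0,\ F_r]$ be the transfer matrix from $(u,r)$ to $\bar\omega$. By (4), its rows lie in the real span of the rows of
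$$[(sI-A)^{-1}B/\Lambda,\ 0],\qquad [s^iI/\Lambda,\ 0]\ \ (0\le i\le\ell-2),\qquad[0,\ I].$$
Hence $T=QQ^{\rm T}T$ for a constant $Q$ with $q\le N_{\rm rnd}$ orthonormal columns.

The matrix $\Gamma=HQ$ is Gaussian and has full column rank almost surely. The gain $\Theta_H^{\rm T}=\Theta^{*\rm T}Q\Gamma^+$ satisfies $\Theta_H^{\rm T}HT=\Theta^{*\rm T}T$, so Theorem 3.1 applies. The norm bound follows from the inverse Wishart mean $\mathbb E(\Gamma^{\rm T}\Gamma)^{-1}=\frac N{N-q-1}I$. ∇

### 6.2 Optimality for Relative Degree One

**Theorem 6.2.** *Let $\xi_m=(s+a)I$ with $a>0$. For every random regressor (2) with $F_y=0$ and $N<N_{\rm rnd}$, there is a plant in $\mathcal P$ for which it is adequate with probability zero.*

**Proof:** Fix $A=\operatorname{diag}(1,\dots,n)$ and $C_0x=(x_1+\dots+x_\ell,\,x_{\ell+1},\dots,x_n)$. The pairs $(B,C)$ that give plants in $\mathcal P$ form an open set. It is nonempty, since it contains a diagonal $G$ with poles $1,\dots,n$, Hurwitz numerators, relative degrees one and suitable gain signs.

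Matching is a semialgebraic, hence measurable, condition for each filter order. By Theorem 3.1 and Fubini's theorem, it suffices to prove $N\ge N_{\rm rnd}$ for a fixed regressor that matches on a subset of positive measure.

Multiplying (3) by $K_p=CB$ shows that the rows of $[-C(A+aI)(sI-A)^{-1}B,\ I]$ lie in the real row space of $[F_u+F_0G_0,\ F_r]$. For $B$ in a set $\mathcal B$ of positive measure, this holds for a set of $C$ with full affine hull. The row space then contains the rows of $[(sI-A)^{-1}B,\ 0]$.

Let $\mathcal V=\{\theta\in\mathbb R^N:\theta^{\rm T}F_r=0\}$, which has dimension $N-M$. For $\theta\in\mathcal V$, let $g_i$ be the $i$th entry of $\theta^{\rm T}F_0C_0$, and let $B_i$ be the $i$th row of $B$. Separation into stable and antistable parts gives
$$\theta^{\rm T}(F_u+F_0G_0)=L_B\theta+\sum_i\frac{g_i(i)}{s-i}B_i,\qquad L_B\theta=\theta^{\rm T}F_u+\sum_i\frac{g_i(s)-g_i(i)}{s-i}B_i.$$
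The linear map $L_B$ depends affinely on $B$. Choose $B\in\mathcal B$ with no zero row, at which $\operatorname{rank}L_B$ takes its largest value over all $B$.

The row-space property says that $\theta\mapsto(g_i(i))_i$ maps $\ker L_B$ onto $\mathbb R^n$. Thus $\dim\ker L_B\ge n$. Moreover, for some $\theta\in\ker L_B$, the function $g=g_1=\dots=g_\ell$ vanishes at $1,\dots,\ell-1$ but not at $\ell$.

For every $B'$ we have $L_{B'}\theta\in\operatorname{range}L_B$. Otherwise $L_{B+t(B'-B)}$ would have larger rank for small $t\ne0$. Changing one row of $B$ at a time shows that $\operatorname{range}L_B$ contains $g(s)b^{\rm T}/(s-i)$ for all $i<\ell$ and $b\in\mathbb R^M$. These functions span $M(\ell-1)$ dimensions. Hence $N-M\ge n+M(\ell-1)$. ∇

## 7. Comparison of Adaptation Complexity

The control law (2) has $MN$ parameters. The law (5) adds $M^2+M(M-1)/2$ auxiliary parameters, independently of $N$. Theorems 4.1 and 5.1 therefore compare the best possible controllers of each kind.

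**Corollary 7.1.** *Let $M\ge2$, $n_0=1$, and let the relative degree be uniformly $d$. The scalar $y_0$ allows a universal regressor shorter than every universal output feedback regressor if and only if $n>2Md$.*

**Proof:** We have $N^\star_{\rm out}-N^\star_{\rm ps}=(M-1)(n-2Md)$. Apply Theorem 5.1. ∇

For $d=1$ this is the condition $M<n/2$ of [1]. For larger $d$ it is stricter, because the known interactor shortens the output feedback filters.

**Aircraft example.** The aircraft model in [1] has $n=8$, $M=2$ and $d=2$. The dimensions for this class are as follows.

| $n_0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $N^\star_{\rm ps}$ | 24 | 28 | 30 | 30 | 28 | 24 | 18 | 10 |
| $N^\star_{\rm out}$ | 24 | 24 | 24 | 24 | 24 | 24 | 24 | 24 |
| $N^\star_{\rm mix}$ | 24 | 24 | 24 | 24 | 24 | 24 | 18 | 10 |
| $N_{\rm rnd}$ (sufficient) | 24 | 22 | 20 | 18 | 16 | 14 | 12 | 10 |

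In [1], scalar feedback has 48 controller parameters and output feedback has 56, using $\bar\nu=7$. The bound $\nu=6$ is valid for this class, so both need exactly 48. With four sensors, the random design uses 36 parameters, while the best deterministic partial-state design uses 60.

**Remark 7.1.** The growth of $N^\star_{\rm ps}$ does not mean that adding a sensor to an observable set is harmful, since that sensor can be ignored. It is the cost of knowing only that the $n_0$ sensors are jointly observable.

## 8. Conclusions

For controllers of the form (2), the partial-state regressor of [1] has the least possible dimension under every adaptive law with bounded gains. For uniform relative degree, the same holds for the output feedback regressor of length $\nu$, and mixing the two signals gives no further reduction. Random compression removes the quadratic dependence on the number of sensors, with probability one for each plant.

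The output and mixed bounds for general interactors remain open, as does the optimality of the random design beyond $\xi_m=(s+a)I$. The lower bounds do not cover filtered references, nonlinear or time-varying regressors, or parameter savings obtained by constraining the entries of $\Theta$.
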